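# Efficient Estimation of MIDAS Regressions with Measurement Errors of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the ADL-MIDAS regression with normal measurement errors at both frequencies. Kaur et al. (2026) gave a consistent estimator for known error variances and stated that it has the limit law of the error-free model. It is shown that this limit is incorrect and that no estimator attains it locally uniformly. The exact local asymptotic minimax bound is derived when the latent regressor is a stationary ergodic process with finite variance and otherwise unknown law. A single one-step estimator attains the bound, without mixing conditions or a model for the regressor. The error variances need not be known. For decreasing weights, a stationary high frequency regressor and the exact autoregressive order, the estimator is efficient whenever the parameter is identified, and the unidentified cases are described completely.

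**Keywords-** MIDAS regression, Measurement error, Conditional score, Identification, Semiparametric efficiency.

## INTRODUCTION

Quarterly indicators are often explained by monthly or daily series, and both kinds of series are published with error. Mixed Data Sampling (MIDAS) regression (Ghysels et al., 2004) links the two frequencies through a parsimonious lag polynomial, and it can be fitted by profiling (Ghysels and Qian, 2019). Kaur et al. (2026) showed that Measurement Error (ME) makes the profile estimator of the Autoregressive Distributed Lag (ADL) version inconsistent. They restored consistency by the corrected score method of Nakamura (1990), taking both ME variances as known. Their Proposition (1) also asserts asymptotic normality with the covariance matrix of the error-free model.

There are two established ways of doing without known variances. The first uses dynamics. Identification from second moments was studied by Maravall and Aigner (1976), Anderson and Deistler (1984) and Komunjer and Ng (2014), and frequency domain estimators were developed by Hsiao and Robinson (1978) and Hsiao (1979). The second uses non-normality of the regressor. It goes back to Reiersøl (1950) and leads, in dynamic systems, to estimators based on higher cumulants (Delopoulos and Giannakis, 1994; Thil et al., 2009). Both groups of methods use selected moments of the data.

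For static regression with independent observations, Bickel and Ritov (1987) found the efficiency bound under an unknown regressor law and attained it; see also van der Vaart (1996). Theirs is the closest earlier result. For dependent data, Qiu et al. (2026) compare weighted total least squares estimators under mixing conditions, and Sueishi (2026) derives efficiency bounds for mixing series under finitely many moment restrictions. These results do not cover a dynamic ME model in which the law of the whole latent process is unknown.

The present paper obtains the efficiency bound for this problem and an estimator that attains it, with each ME variance either known or unknown. The construction borrows the idea of conditioning on a statistic sufficient for the latent regressor (Stefanski and Carroll, 1987; Bickel and Ritov, 1987), and that of approximating optimal instruments by a growing series (Newey, 1990). The main difficulty is that an ergodic regressor offers neither a rate of convergence nor a tractable likelihood. All rates are therefore drawn from the normal errors, and the lower bound is proved by integration by parts instead of a likelihood expansion.

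Section 2 gives the model and assumptions. Section 3 corrects the earlier limit law, defines the information matrix and treats identification. Section 4 contains the estimator and the main result, Proposition (3). Section 5 compares estimators and Section 6 concludes. The remaining proofs are in the Appendix.

## ADL-MIDAS ME MODEL

Let $\xi$ be sampled $m$ times as often as $Z$. For $p\ge1$, the model is

$$Z_{t+1}=a+\sum_{j=1}^p\rho_jZ_{t+1-j}+b\sum_{j=0}^{j^{max}-1}c(j;\theta)\,\xi_{t-j/m}+\epsilon_{t+1},\qquad y=Z+u,\quad x=\xi+v. \tag{2.1}$$

Put $\Xi_t=(\xi_t,\xi_{t-1/m},\dots,\xi_{t-(m-1)/m})'$, and form $X_t$ and $V_t$ from $x$ and $v$ in the same way. The data are $D_t=(y_t,X_t')'$, $1\le t\le T$. The parameter $\gamma$ consists of $(a,\rho,b,\theta,\sigma_\epsilon^2)$ and whichever of $\sigma_u^2$ and $s=\sigma_v^2$ are unknown. Its true value is $\gamma_0$.

Let $A(z)=1-\sum_j\rho_jz^j$, and let $B(z)$ be the $1\times m$ polynomial with $B(L)\Xi_t=b\sum_jc(j;\theta)\xi_{t-1-j/m}$. We take $Z$ to be the stationary solution of (2.1). Let $\mathcal P$ be the set of laws of strictly stationary ergodic $\mathbb R^m$-valued sequences with finite second moments.

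**Assumptions:**

(i) *$\epsilon$, $u$ and $v$ are iid centred normal sequences, independent of each other and of $\xi$.*

(ii) *$\Xi$ has an unknown law $P_0\in\mathcal P$, and $(\xi_{-j/m})_{0\le j<j^{max}}$ has a nonsingular covariance matrix.*

(iii) *$\gamma_0$ is interior to a compact set $\Gamma$, on which the three variances are positive and $A(z)\ne0$ for $|z|\le1$.*

(iv) *The weights are twice continuously differentiable, sum to one and determine $\theta$. Their Jacobian at $\theta_0$ has full column rank, and $b_0\neq0$.*

Normal errors are also assumed by Kaur et al. (2026). Assumption (ii) takes the place of their condition that the sample second moments converge. It allows discrete regressors, long memory and seasonality within the period.

For a filter $F(z)=\sum_lF_lz^l$, write $F^*(z)=F(1/z)'$. The symbol $\int$ denotes the average over the unit circle, and spectra are scaled so that unit white noise has spectrum $I$. Define

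$$G=B/A,\qquad \mu=a/A(1),\qquad f=\sigma_u^2+\sigma_\epsilon^2/(AA^*),\qquad \omega=f+sGG^*.$$

Then $y=\mu+G\Xi+\tilde u$, where $\tilde u=A^{-1}\epsilon+u$ has spectrum $f$.

All filters below are analytic on an annulus around the unit circle, uniformly over $\Gamma$. Hence the coefficients of $G$, $f^{\pm1}$, $\omega^{\pm1/2}$, of their first two derivatives in $\gamma$, and of products of these are $O(\varrho^{|l|})$ for some $\varrho<1$.

## EFFECT OF MEASUREMENT ERROR ON INFORMATION

### Limit Law of the Corrected Profile Estimator

Suppose that both ME variances are known. Let $\mathbf x_t$ contain $1$ and the lags of $y$ and $x$ that explain $y_t$. Let $\beta_M$ be its coefficient vector and $\Sigma$ the covariance matrix of its ME. With probability tending to one, the estimator $\hat\sigma^2_{\epsilon c}$ of Kaur et al. (2026) is the minimum over $(a,\rho,b,\theta)$ of

$$T^{-1}\sum_t\left[(y_t-\mathbf x_t'\beta_M)^2-\sigma_u^2-\beta_M'\Sigma\beta_M\right].$$

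This function is quadratic in $\beta_M$. Its Hessian converges to twice the second moment matrix of the latent regressors, which is positive definite by (i) and (ii). Its gradient at the true value has mean zero given $\Xi$, and is $O_p(T^{-1/2})$ by (A.1) in the Appendix. So the unrestricted minimum, and hence the restricted one, is within $O_p(T^{-1})$ of the value at the truth.

The true residual $\tau=\epsilon+Au-BV$ is a finite normal moving average with spectrum

$$f_\tau=\sigma_\epsilon^2+\sigma_u^2AA^*+sBB^*=AA^*\omega .$$

Thus $\hat\sigma^2_{\epsilon c}-\sigma_\epsilon^2=T^{-1}\sum_t(\tau_t^2-E\tau_t^2)+O_p(T^{-1})$. The central limit theorem for finitely dependent sequences gives the following.

**Proposition (1):** *Under the Assumptions, $\sqrt T(\hat\sigma^2_{\epsilon c}-\sigma_\epsilon^2)\xrightarrow{d}N(0,2\int f_\tau^2)$.*

Since $2\int f_\tau^2\ge2(\sigma_\epsilon^2+\sigma_u^2)^2$, the variance $2\sigma_\epsilon^4$ in Proposition (1)(ii) of Kaur et al. (2026) is incorrect. Their consistency statement is not affected.

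### Information Matrix

For any $\gamma$, put $R=sG^*\omega^{-1/2}$ and transform the data to

$$w(\gamma)=\omega^{-1/2}(y-\mu-GX),\qquad S(\gamma)=X+Rw(\gamma). \tag{3.1}$$

This affine map has the inverse $X=S-Rw$, $y=\mu+GX+\omega^{1/2}w$.

At the true parameter, $w=\omega^{-1/2}(\tilde u-GV)$ is iid $N(0,1)$, and $S=\Xi+N$ with $N=V+Rw$. The cross-spectrum of $N$ and $w$ is $-sG^*\omega^{-1/2}+R=0$. Therefore $\Xi$, $N$ and $w$ are independent, and *$w$ is independent of the entire sequence $S$*. The spectrum of $N$ is

$$\Omega=sI-RR^*=(I/s+G^*G/f)^{-1}.$$

Put $U=\Omega^{-1}N$ and $\varphi_t=E[U_t\mid S]$. Since $U$ and $N$ have cross-spectrum $I$, normal integration by parts gives

$$E[U_tF(S)\mid\Xi]=E[\partial F(S)/\partial S_t\mid\Xi] \tag{3.2}$$

for smooth $F$ that, together with its gradient, grows at most linearly.

A dot denotes the derivative with respect to $\gamma$ in a direction $h$, with the data held fixed. Differentiating (3.1) and substituting $X=S-Rw$ yields

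$$\dot w=-\pi-Kw,\qquad \dot S=\Lambda^*w-R\pi, \tag{3.3}$$

where

$$\pi=\omega^{-1/2}(\dot\mu+\dot GS),\qquad K=\frac{\dot\omega}{2\omega}-\frac{s\dot GG^*}{\omega},$$

$$\Lambda=(\dot R-RK)^*=\omega^{-1/2}\Big[\dot G\Omega+\frac{\dot sf-s\dot f}{\omega}\,G\Big].$$

These expressions are linear in $h$, so we may define a vector sequence $H_t$ and a vector filter $\kappa$ by

$$h'H_t=\pi_t-(\Lambda\varphi)_t,\qquad h'\kappa=K+K^*=(\dot f+\dot sGG^*)/\omega. \tag{3.4}$$

Let $q_{0t}=(w_t^2-1)/\sqrt2$ and $\bar\kappa_0=\kappa_0/\sqrt2$. For $j\ge1$, let $q_{jt}=w_tw_{t-j}$ and $\bar\kappa_j=\kappa_j$. At $(\gamma_0,P_0)$, define

$$\ell_t=w_tH_t+\sum_{j\ge0}\bar\kappa_jq_{jt},\qquad \mathcal I=E\ell_t\ell_t'=EH_tH_t'+\tfrac12\int\kappa\kappa'. \tag{3.5}$$

The $\ell_t$ are stationary ergodic martingale differences for the filtration $\sigma(S,\,w_l:l\le t)$. Such differences obey the central limit theorem whenever their variance is finite (Billingsley, 1961). Hence

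$$\Delta_T=T^{-1/2}\sum_{t=1}^T\ell_t\xrightarrow{d}N(0,\mathcal I). \tag{3.6}$$

### Identification

The estimator will need the following property of $(\gamma_0,P_0)$.

**Condition (R):** *$\mathcal I$ is nonsingular, and $\gamma_0$ is the only $\gamma\in\Gamma$ for which $w(\gamma)$ is iid $N(0,1)$ and independent of $S(\gamma)$.*

Write $\Pi_B=(BB^*)I-B^*B$. This filter removes the direction of the MIDAS weights, since $\Pi_BB^*=0$. The next result is proved in the Appendix.

**Proposition (2):** *Under the Assumptions, (R) holds if both ME variances are known. If $\rho_p\ne0$ at $\gamma_0$, it holds when only $\sigma_v^2$ is known. If $\rho_p\ne0$ at $\gamma_0$ and neither variance is known, the following statements hold.*

(i) *If the weights are positive on $\Gamma$ and $j^{max}>m(p+1)$, then (R) holds for every regressor law.*

(ii) *If no nontrivial linear combination of $(\xi_{-j/m})_{0\le j<j^{max}}$ is normal, then (R) holds.*

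(iii) *Let the weights be positive and strictly decreasing in $j$ on $\Gamma$, and let $\xi$ be covariance stationary at the high frequency. Then (R) fails if and only if all of the following are true:*

- *$\xi$ is serially uncorrelated;*
- *$B_0B_0^*$ is a linear combination of $1$ and $A_0A_0^*$;*
- *$B_0\Xi$ is a normal process independent of $\Pi_{B_0}\Xi$.*

*In that case, some other pair $(\gamma,P)$ with $b\neq b_0$ gives the data the same law.*

Parts (i) and (ii) are in the spirit of Maravall and Aigner (1976) and Reiersøl (1950) respectively. In the setting of part (iii), (R) is necessary for consistent estimation by any method.

The simulations of Kaur et al. (2026) use decreasing Beta weights, an AR(1) regressor and $\rho_p=0.2$. By part (iii), none of those designs requires known ME variances.

## EFFICIENT ESTIMATOR FOR ADL-MIDAS ME MODEL

### One-Step Estimator

Let $r$ and $\nu$ range over finitely supported rational sequences, with values in $\mathbb R^m$ and $\mathbb R$ respectively. Write $\langle r,S\rangle_t=\sum_lr_l'S_{t+l}$. Enumerate the functions

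$$(1+|r|_1)^{-2}\cos\langle r,S\rangle_t,\qquad (1+|r|_1)^{-2}\sin\langle r,S\rangle_t$$

as $\psi_{0t},\psi_{1t},\dots$, and the functions

$$(1+|\nu|_1+|r|_1)^{-2}\big(e^{i\langle\nu,w\rangle_t}-e^{-|\nu|_2^2/2}\big)e^{i\langle r,S\rangle_t}$$

as $\chi_{0t},\chi_{1t},\dots$. In each list, let the $j$th function involve only dates within $j$ of $t$. By Fourier uniqueness and martingale convergence, the $\psi_{jt}$ span a dense subspace of $L^2(\sigma(S))$, whatever the law of $S$.

Choose $k\to\infty$ with $k=T^{o(1)}$, for example $k=\lceil\log T\rceil$. Compute (3.1) with unobserved data set to zero. Let $\mathbb E_n$ denote the average over the $n$ dates left after dropping $\lceil T^{1/4}\rceil$ dates at each end.

The preliminary estimator $\tilde\gamma$ minimises over $\Gamma$ the Euclidean norm of

$$\mathcal M_T(\gamma)=\big(2^{-j}\,\mathbb E_n(w_t\psi_{jt},\,q_{jt},\,\chi_{jt})\big)_{0\le j\le k}. \tag{4.1}$$

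Let $\Psi_t=(\psi_{0t},\dots,\psi_{kt})'$ and $g(\gamma)=\mathbb E_n(w_t\Psi_t',q_{0t},\dots,q_{kt})'$. At $\tilde\gamma$, compute

$$\hat J=-\frac{\partial g}{\partial\gamma'},\qquad \hat W=\operatorname{diag}\big((\mathbb E_n\Psi_t\Psi_t'+I/k)^{-1},\,I\big),\qquad \hat{\mathcal I}=\hat J'\hat W\hat J.$$

The proposed estimator is

$$\hat\gamma=\tilde\gamma+\hat{\mathcal I}^{-1}\hat J'\hat Wg(\tilde\gamma), \tag{4.2}$$

with $\hat\gamma=\tilde\gamma$ if $\hat{\mathcal I}$ is singular.

### Large Sample Properties

Write $(\gamma_T,P_T)\to(\gamma_0,P_0)$ if $\gamma_T\to\gamma_0$, $P_T\in\mathcal P$, and both the finite-dimensional distributions and the second moments of $P_T$ converge to those of $P_0$.

Assume (R), and let the data follow any such sequence. In this subsection, $w$, $S$, $\Psi$, $H$ and $\kappa$ refer to $(\gamma_T,P_T)$, while $\mathcal I$ and $E_0$ refer to the limit. The notation $\tilde O(T^{-\alpha})$ means $O_p(T^{-\alpha+\eta})$ for every $\eta>0$, so that powers of $k$ are absorbed.

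*Expansion.* Put $Q=\mathbb E_n\Psi_t\Psi_t'$, $Q_k=Q+I/k$ and $J_1=\mathbb E_n\Psi_tH_t'$. Let $J$ consist of $J_1$ above the rows $\bar\kappa_0',\dots,\bar\kappa_k'$, and put

$$W=\operatorname{diag}(Q_k^{-1},I),\qquad \mathcal I_n=J'WJ=J_1'Q_k^{-1}J_1+\sum_{j\le k}\bar\kappa_j\bar\kappa_j'.$$

These matrices are functions of $S$ alone. Given $S$, the vector $\sqrt n\,g(\gamma_T)$ has mean zero and covariance matrix $\operatorname{diag}(Q,I)\le W^{-1}$. In particular, $g(\gamma_T)=\tilde O(T^{-1/2})$.

Results (iv)–(vi) of the Appendix give

$$\hat J-J=\tilde O(T^{-1/2}),\qquad \hat W-W=\tilde O(T^{-1/2}),$$

$$g(\tilde\gamma)=g(\gamma_T)-\hat J(\tilde\gamma-\gamma_T)+\tilde O(T^{-1}).$$

Since $J$ and $W$ are $\tilde O(1)$, it follows that $\hat{\mathcal I}=\mathcal I_n+o_p(1)$. It also follows that, when $\hat{\mathcal I}$ is nonsingular,

$$\hat{\mathcal I}\sqrt n(\hat\gamma-\gamma_T)=\sqrt n\,J'Wg(\gamma_T)+o_p(1). \tag{4.3}$$

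*The information is recovered.* Let $C$ be a fixed matrix with finitely many rows, extended by zeros. Completing the square and using results (ii) and (iv) of the Appendix,

$$J_1'Q_k^{-1}J_1\ \ge\ C'J_1+J_1'C-C'Q_kC\ \xrightarrow{p}\ E_0HH'-E_0(H-C'\Psi)(H-C'\Psi)'.$$

By density, the last term can be made arbitrarily small. Therefore, in the matrix order,

$$J_1'Q_k^{-1}J_1\ge E_0HH'-o_p(1),\qquad \mathcal I_n\ge\mathcal I-o_p(1). \tag{4.4}$$

*Normal approximation.* Fix a vector $\mathbf c\ne0$ and put $\sigma^2=\mathbf c'\mathcal I^{-1}\mathbf c$. By (4.3) and (4.4),

$$\sqrt n\,\mathbf c'(\hat\gamma-\gamma_T)=\sqrt n\,\mathbf c'\mathcal I_n^{-1}J'Wg(\gamma_T)+o_p(1).$$

Given $S$, the leading term is a linear form plus a centred quadratic form in iid standard normal variables. Its variance satisfies

$$\sigma_n^2\le\mathbf c'\mathcal I_n^{-1}\mathbf c\le\sigma^2+o_p(1).$$

The eigenvalues $\lambda_i$ of the quadratic form are uniformly $O_p(n^{-1/2})$, because $\sum_j|\bar\kappa_j|$ is bounded. After diagonalisation, the conditional log characteristic function at any fixed $x$ is

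$$-x^2\sigma_n^2/2+O(\sigma_n^2\max_i|\lambda_i|).$$

So the conditional law is within $o_p(1)$ of $N(0,\sigma_n^2)$ in the bounded Lipschitz metric. This proves part (ii) below.

*A fixed law.* Now let $(\gamma_T,P_T)=(\gamma_0,P_0)$, and put $\check H_t=J_1'Q_k^{-1}\Psi_t$. Then

$$0\le\mathbb E_n(\check H_t-H_t)(\check H_t-H_t)'\le\mathbb E_nH_tH_t'-J_1'Q_k^{-1}J_1.$$

By the ergodic theorem and (4.4), both matrices tend to zero in probability. Hence $\mathcal I_n\xrightarrow{p}\mathcal I$. Moreover,

$$\sqrt n\,J'Wg(\gamma_0)=\sqrt n\,\mathbb E_n\Big(w_t\check H_t+\sum_{j\le k}\bar\kappa_jq_{jt}\Big)=\Delta_T+o_p(1),$$

as is seen from the variance of the difference given $S$. With (3.6), this proves part (i). Part (iii) is proved in the Appendix.

**Proposition (3):** *Let the Assumptions and Condition (R) hold. Let $\mathbf c\neq0$, $\sigma^2=\mathbf c'\mathcal I^{-1}\mathbf c$ and $\mathcal N\sim N(0,1)$. Let $\mathcal L$ be any bounded, continuous, nondecreasing loss function on $[0,\infty)$.*

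(i) *Under $(\gamma_0,P_0)$, $\hat{\mathcal I}\xrightarrow{p}\mathcal I$ and*

$$\sqrt T(\hat\gamma-\gamma_0)=\mathcal I^{-1}\Delta_T+o_p(1)\xrightarrow{d}N(0,\mathcal I^{-1}).$$

(ii) *For every sequence $(\gamma_T,P_T)\to(\gamma_0,P_0)$,*

$$\limsup_{T\to\infty}E_{\gamma_T,P_T}\,\mathcal L\big(\sqrt T|\mathbf c'(\hat\gamma-\gamma_T)|\big)\le E\mathcal L(\sigma|\mathcal N|).$$

(iii) *For every sequence of estimators $\check\gamma$, there is a sequence $(\gamma_T,P_T)\to(\gamma_0,P_0)$ with*

$$\liminf_{T\to\infty}E_{\gamma_T,P_T}\,\mathcal L\big(\sqrt T|\mathbf c'(\check\gamma-\gamma_T)|\big)\ge E\mathcal L(\sigma|\mathcal N|).$$

Thus $\hat\gamma$ is locally asymptotically minimax for every linear function of $\gamma$. Its standard errors come from $\hat{\mathcal I}^{-1}/T$ and require no long-run variance estimate.

## COMPARISON OF ESTIMATORS

First let both ME variances be known, and let $v^*$ be the diagonal entry of $\mathcal I^{-1}$ for $\sigma_\epsilon^2$.

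Take $h$ to be the coordinate vector $\mathbf e$ of $\sigma_\epsilon^2$. Then $\pi=0$, and Jensen's inequality gives $E(\Lambda\varphi)_t^2\le\int\Lambda\Omega^{-1}\Lambda^*$. Writing $\vartheta=f/\omega$, we obtain

$$\frac1{v^*}\le\mathbf e'\mathcal I\mathbf e\le\int\Big(\frac{\dot f}f\Big)^2\Big[\vartheta(1-\vartheta)+\frac{\vartheta^2}2\Big]\le\frac12\int(\sigma_\epsilon^2+\sigma_u^2AA^*)^{-2}<\frac1{2\sigma_\epsilon^4}.$$

Next take $h=\mathcal I^{-1}\mathbf e$. By (3.4),

$$f_\tau\,h'\kappa=\dot\sigma_\epsilon^2-\sigma_\epsilon^2(\dot A/A+\dot A^*/A^*). \tag{5.1}$$

Since $\dot A/A$ is a power series without constant term, (5.1) has integral $\dot\sigma_\epsilon^2=v^*$. Also $h'\mathcal Ih=v^*$. Consequently,

$$2\int f_\tau^2-v^*=2\int(f_\tau-h'\kappa/2)^2+E(h'H_t)^2.$$

If this vanishes, then (5.1) equals $2f_\tau^2$, so $\dot A/A$ is a polynomial. When $\rho_p\ne0$, comparing degrees gives $\dot A=0$, and then $f_\tau$ is constant. This proves the following.

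**Proposition (4):** *Under the Assumptions with known ME variances,*

$$2\sigma_\epsilon^4<v^*\le2\int f_\tau^2 .$$

*The second inequality is strict if $\rho_p\ne0$ and $\tau$ is serially correlated.*

So the variance stated by Kaur et al. (2026) lies below the minimax bound. Under the last two conditions, the actual variance of their estimator lies above it.

Two further comparisons concern methods based on second moments. First, $h'H_t=E[\pi_t-(\Lambda U)_t\mid S]$, and for a normal regressor this conditional mean is the linear projection. Hence $\mathcal I$ is at least its value for a normal regressor with the same mean and spectrum. Equality holds only if $H_t$ is affine in $S$.

Second, let $\xi$ be iid and non-normal, with $j^{max}\le m$, $\rho_p\ne0$ and unknown variances. The change (A.6) in the Appendix alters $b$ and preserves all means and spectra, so second moments do not identify $b$. By Propositions (2)(ii) and (3), $\hat\gamma$ remains $\sqrt T$-consistent and efficient.

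## CONCLUSIONS

The best attainable precision in the ADL-MIDAS ME model is given by the matrix $\mathcal I^{-1}$ of (3.5). The estimator (4.2) reaches it without knowledge of the regressor law. The ME variances can be estimated jointly with the other parameters when the lag polynomial is long or the regressor is non-normal, as in Proposition (2). With decreasing weights and a stationary regressor, any serial correlation suffices.

The results are asymptotic. They rely on normal white errors and on fixed $m$, $p$ and $j^{max}$. No simulation study has been carried out, and the choice of $k$ in small samples remains to be examined.

## Appendix

## Probability Limits

Throughout this part, the data follow $(\gamma_T,P_T)\to(\gamma_0,P_0)$. Constants do not depend on $T$ or $j$.

**(i) Envelopes and end effects.** Let $\mathcal E_t=1+\sum_l\varrho^{|l|}|D_{t-l}|$. Then $E\mathcal E_t^2=O(1)$, and so $\max_{0\le t\le T}\mathcal E_t=O_p(\sqrt T)$. Uniformly on $\Gamma$, the variables $w_t$, $S_t$ and their first two derivatives are $O(\mathcal E_t)$.

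At the dates used, replacing unobserved data by zero changes these variables by $O_p(\varrho^{T^{1/4}/2})$. It therefore changes all sample moments and their first derivatives by $o_p(T^{-\alpha})$ for every $\alpha$, uniformly on $\Gamma$. This effect is ignored from now on.

**(ii) Uniform law of large numbers.** *Let $Y_t(\gamma)$ be one of $w_t\psi_{jt}$, $q_{jt}$, $\chi_{jt}$, $\psi_{jt}\psi_{j't}$, or a first derivative of one of them. Then*

$$E\sup_\Gamma|\mathbb E_nY_t-E_0Y_0|\to0.$$

By Skorokhod's representation and convergence of second moments, the regressors can be coupled so that each $\Xi_t$ converges in $L^2$. Use the same standardised errors for all $T$. Then $w_t$, $S_t$ and their derivatives converge in $L^2$, in the supremum norm over $\Gamma$.

Each $Y_t$ is a finite sum of terms, each being a bounded continuous function of these variables times at most two of them. So $Y_t$ converges in $L^1$ in the same norm. Splitting the sample into blocks of length $l$ and using stationarity,

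$$\limsup_TE\sup_\Gamma|\mathbb E_nY_t-E_0Y_0|\le E_0\sup_\Gamma\Big|l^{-1}\sum_{t=1}^lY_t-E_0Y_0\Big|.$$

The right side tends to zero as $l\to\infty$, by the ergodic theorem in the separable space of continuous functions on $\Gamma$.

**(iii) A variance bound.** Let $Y_t$ be a square integrable function of an iid sequence $(\zeta_l)$ and of variables generating an independent $\sigma$-field $\mathcal G$. Suppose that resampling $\zeta_l$ changes $Y_t$ by at most $\alpha_{t-l}$ in $L^2$.

The inequality of Efron and Stein (1981) bounds a variance by half the sum of the mean squared resampling changes. Apply it given $\mathcal G$. Since $\sum_l(\sum_t\alpha_{t-l})^2\le n(\sum_l\alpha_l)^2$, where $t$ runs over $n$ dates,

$$\big\|\mathbb E_n(Y_t-E[Y_t\mid\mathcal G])\big\|_2\le n^{-1/2}\sum_l\alpha_l. \tag{A.1}$$

We use this either with $\zeta=w$ and $\mathcal G=\sigma(S)$, or with $\zeta=(\epsilon,u,V)$ and $\mathcal G=\sigma(\Xi)$. In each application $\sum_l\alpha_l=O(1)$, for three reasons. The filters are summable. The normalisation of $\psi_{jt}$ and $\chi_{jt}$ bounds the sums of the suprema of their first and second partial derivatives. Finally, each term has at most one unbounded factor that is not normal, and this factor is square integrable and independent of $\zeta$.

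**(iv) The Jacobian.** *At $\gamma_T$,*

$$-\mathbb E_n\frac{\partial(w_t\psi_{jt})}{\partial\gamma}=\mathbb E_n\psi_{jt}H_t+O_{L^2}(n^{-1/2}),\qquad -\mathbb E_n\frac{\partial q_{jt}}{\partial\gamma}=\bar\kappa_j+O_{L^2}(n^{-1/2}),$$

*and both remainders have mean zero.*

Write $\partial_l=\partial/\partial S_l$. By (3.3), the derivative of $-w_t\psi_{jt}$ in the direction $h$ is

$$(\pi+Kw)_t\psi_{jt}-w_t\sum_l(\partial_l\psi_{jt})'(\Lambda^*w-R\pi)_l .$$

Its mean given $S$ is $\pi_t\psi_{jt}-\sum_l\Lambda_{t-l}\partial_l\psi_{jt}$. By (A.1), replacing it by this mean changes the average by $O_{L^2}(n^{-1/2})$.

By (3.2), the variable

$$\sum_l\Lambda_{t-l}\partial_l\psi_{jt}-(\Lambda U)_t\psi_{jt}$$

has mean zero given $\Xi$. So its average is $O_{L^2}(n^{-1/2})$, again by (A.1). Conditioning this average on $S$ replaces $U$ by $\varphi$ and cannot increase its norm. This proves the first formula.

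For the second, (3.3) shows that the derivative of $-w_tw_{t-j}$ has mean $K_j+K_{-j}=h'\kappa_j$ given $S$. Apply (A.1) once more.

Combining the first formula with (ii) gives $\mathbb E_n\psi_{jt}H_t\xrightarrow{p}E_0\psi_{j0}H_0$ for each fixed $j$. No continuity of $H$ in the regressor law is needed.

**(v) The preliminary estimator.** *Under (R), $\tilde\gamma-\gamma_T=O_p(T^{-1/2})$.*

The moments in (4.1) and their derivatives have envelopes that are bounded in $L^1$ uniformly in $j$. By (ii) and the weights $2^{-j}$, $\mathcal M_T$ and its derivative converge uniformly in probability to an $\ell^2$-valued function $\mathcal M$ and its continuous derivative.

The $\chi$-components of $\mathcal M(\gamma)$ vanish only if $w(\gamma)$ is iid $N(0,1)$ and independent of $S(\gamma)$. Thus $\gamma_0$ is the unique zero of $\mathcal M$, and $\tilde\gamma$ is consistent.

If the derivative of $\mathcal M$ at $\gamma_0$ annihilates $h$, then (iv) and density give $h'H_0=0$ and $h'\kappa=0$. Then $h'\mathcal Ih=0$, so $h=0$. The derivative is therefore injective. Finally, (A.1) gives

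$$\|\mathcal M_T(\tilde\gamma)-\mathcal M_T(\gamma_T)\|\le2\|\mathcal M_T(\gamma_T)\|=O_p(T^{-1/2}),$$

and a first order expansion proves the claim.

**(vi) Second derivatives.** On the segment from $\gamma_T$ to $\tilde\gamma$, results (i) and (v) give

$$\max_t|w_t(\gamma)|\le\max_t|w_t(\gamma_T)|+O_p(1)=\tilde O(1).$$

The second derivatives of $w_t\psi_{jt}$ and $q_{jt}$, for $j\le k$, are bounded by a constant times $(1+|w_t(\gamma)|)\sum_{|l|\le k}\mathcal E_{t+l}^2$. So the second derivative of $g$ is $\tilde O(1)$ on this segment. The same is true of the first derivative of $\mathbb E_n\Psi_t\Psi_t'$.

Taylor's formula, results (iv) and (v), and the bounds $\|W\|,\|\hat W\|\le k$ now give the three estimates used for (4.3).

## Identification

This part proves Proposition (2). Assume that both variances are known or that $\rho_p\neq0$ at $\gamma_0$, and suppose that (R) fails. Let $F_\Xi$ be the spectral measure of $\Xi$, and identify functions on the circle with the measures having these densities.

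We first find a MIDAS filter $B$, a filter $\tilde B$ on the same $j^{max}$ lags, and numbers $\varsigma,d_u,d_\epsilon$ such that

$$\tilde BF_\Xi=\varsigma B, \tag{A.2}$$

$$d_uA_0A_0^*+d_\epsilon=\varsigma BB_0^*, \tag{A.3}$$

$$\tilde B\Xi\text{ is a normal process independent of }\Pi_B\Xi. \tag{A.4}$$

**(A) A second parameter value.** Suppose that some $\gamma\ne\gamma_0$ has the property in (R). Put

$$e=y-\mu-GX=\mu_0-\mu+(G_0-G)\Xi+\tilde u-GV.$$

By the inverse of (3.1), $e$ has cross-spectrum $-sG$ with $X$ and $f$ with $y$. Under the true model, these cross-spectra are $(G_0-G)F_\Xi-s_0G$ and $(G_0-G)F_\Xi G_0^*+f_0$. With $\varsigma=s_0-s$, it follows that $(G_0-G)F_\Xi=\varsigma G$ and

$$\sigma_u^2-\sigma_{u0}^2+\frac{\sigma_\epsilon^2}{AA^*}-\frac{\sigma_{\epsilon0}^2}{A_0A_0^*}=\varsigma\frac{BB_0^*}{AA_0^*}.$$

This is an identity between rational functions. A zero of $A_0$ with smaller multiplicity in $A$ would give the term $\sigma_{\epsilon0}^2/(A_0A_0^*)$ a pole, outside the unit disc, of higher order than in any other term. So $A_0$ divides $A$. The same argument at the zeros of $A^*$ shows that $A$ divides $A_0$. Thus $A=A_0$.

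Now (A.2) and (A.3) hold with $\tilde B=B_0-B$, $d_u=\sigma_u^2-\sigma_{u0}^2$ and $d_\epsilon=\sigma_\epsilon^2-\sigma_{\epsilon0}^2$.

The process $Ae=\text{constant}+\tilde B\Xi+A\tilde u-BV$ is normal and independent of $\Pi_BS(\gamma)=\Pi_B\Xi+\Pi_BV$. The normal processes $A\tilde u-BV$ and $\Pi_BV$ are independent of each other and of $\Xi$. Dividing out their characteristic functions gives (A.4).

**(B) Singular information.** Suppose that $h'\mathcal Ih=0$ for some $h\ne0$, and evaluate everything at $\gamma_0$. From $h'\kappa=0$ we get $\dot f=-\dot sGG^*$, that is,

$$\dot\sigma_u^2AA^*+\dot\sigma_\epsilon^2-\sigma_\epsilon^2(\dot A/A+\dot A^*/A^*)=-\dot sBB^*.$$

The power series $\dot A/A$ has no constant term. If both variances are known, the display shows that it is zero. In general the display shows that it is a polynomial, and $\deg\dot A\le p=\deg A$ again forces $\dot A=0$.

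Next, $\omega^{1/2}\Lambda=\dot G\Omega+\dot sG$, so $h'H=0$ becomes

$$E[\dot a+(\dot B\Xi)_t-\dot s(BU)_t\mid S]=0. \tag{A.5}$$

Its cross-spectrum with $S$ gives $\dot BF_\Xi=\dot sB$. Thus (A.2) and (A.3) hold with $B=B_0$, $\tilde B=\dot B$, $\varsigma=\dot s$, $d_u=-\dot\sigma_u^2$ and $d_\epsilon=-\dot\sigma_\epsilon^2$.

For finitely supported $\nu$ and $r$, multiply (A.5) by $\nu_t\exp(ix\langle\nu,\dot BS\rangle_0+i\langle r,\Pi_BS\rangle_0)$, sum over $t$ and take expectations. Apply (3.2), use $B\Pi_B^*=0$, and cancel the characteristic function of the terms in $N$. Then

$$\Theta(x)=E\exp\big(ix\langle\nu,\dot B\Xi\rangle_0+i\langle r,\Pi_B\Xi\rangle_0\big)$$

satisfies $d\Theta/dx=(i\alpha_1-\alpha_2x)\Theta$, with real constants that do not depend on $r$. Hence $\Theta(x)=\Theta(0)\exp(i\alpha_1x-\alpha_2x^2/2)$, which is (A.4).

**(C) Consequences.** Suppose that $\varsigma=0$. By (A.2), $\tilde B\Xi$ has variance zero, so $\tilde B=0$ by Assumption (ii). By (A.3), $d_u=d_\epsilon=0$, because either $\sigma_u^2$ is known or $A_0A_0^*$ is not constant. Assumption (iv) and the mean of $e$, or of (A.5), then give $\gamma=\gamma_0$ or $h=0$. This is a contradiction.

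Hence $\varsigma\ne0$, which proves the statements for known variances. By (A.2) and Assumption (ii), $B$ and $\tilde B$ can only vanish together. Since $B_0\neq0$, both are nonzero.

Under part (i), the coefficient of $z^{p+1}$ in $BB_0^*$ is

$$bb_0\sum_jc(j+m(p+1);\theta)\,c(j;\theta_0)\ne0.$$

This contradicts (A.3). Under part (ii), (A.4) is impossible.

Under part (iii), let $\beta(z)=b\sum_jc(j;\theta)z^j$, and let $\tilde\beta$ be the corresponding polynomial for $\tilde B$. In terms of the high frequency spectral measure $F_\xi$, (A.2) reads $\tilde\beta F_\xi=\varsigma\beta$.

By the Eneström–Kakeya theorem, a polynomial with positive, strictly decreasing coefficients has no zero in the closed unit disc. So $\tilde\beta/\beta$ is analytic there. It is real on the circle, because $(\tilde\beta/\beta)F_\xi=\varsigma$, and it is therefore constant. Thus $\xi$ is serially uncorrelated, and $B$ and $\tilde B$ are nonzero multiples of $B_0$. The other two listed properties now follow from (A.3) and (A.4).

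**(D) The converse.** Assume the three listed properties, and let $\sigma_\xi^2=\operatorname{Var}\xi_t$. For small $\delta>0$, add independent $N(0,\delta)$ white noise to $\xi$. With $\lambda=\sigma_\xi^2/(\sigma_\xi^2+\delta)$, set

$$s=s_0-\delta,\qquad b=\lambda b_0,\qquad f=f_0+\delta\lambda G_0G_0^*. \tag{A.6}$$

Keep $\rho$ and $\theta$, and choose $a$ to preserve $Ey_t$. By the second property, this $f$ is obtained by changing $\sigma_u^2$ and $\sigma_\epsilon^2$. Direct substitution shows that all means and spectra of $(y,X)$ are unchanged.

In both models, $(y,B_0X)$ is normal and independent of $\Pi_{B_0}X$, whose law is also unchanged. The Eneström–Kakeya theorem, applied to the first entry of $B_0$, gives $B_0B_0^*>0$ on the circle. Hence

$$X=(B_0B_0^*)^{-1}(\Pi_{B_0}X+B_0^*B_0X).$$

So the two models give the data the same law, and (R) fails. ∎

## Lower Bound

This part proves Proposition (3)(iii). Take $h=\mathcal I^{-1}\mathbf c/\sigma^2$, so that $\mathbf c'h=1$ and $h'\mathcal Ih=\sigma^{-2}$. Put $\gamma_\delta=\gamma_0+\delta h$ for $|\delta|\le2T^{-3/8}$. All bounds below are uniform in this range.

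**(A) A path in the model.** Take $\Xi,N,S,w,\varphi$ from the model at $(\gamma_0,P_0)$, and let $\zeta$ be an independent iid $N(0,I_m)$ sequence. Solve the linear differential equation

$$\frac{dS^\delta}{d\delta}=-R\pi^\delta,\qquad \pi^\delta=\omega^{-1/2}(\dot\mu+\dot GS^\delta),\qquad S^0=S+T^{-1/8}\zeta, \tag{A.7}$$

with the filters evaluated at $\gamma_\delta$. The solution is $S^\delta=\alpha_\delta+M_\delta S^0$. Here $\alpha_\delta=O(\delta)$ is a constant vector, and $M_\delta=I+O(\delta)$ is an invertible filter analytic on the same annulus.

Let $D^\delta$ be the sequence that (3.1), at $\gamma_\delta$, maps to $(w,S^\delta)$. For large $T$, the spectrum

$$M_\delta(\Omega_0+T^{-1/4}I)M_\delta^*-\Omega_\delta=T^{-1/4}I+O(\delta)$$

is positive definite. Let $\Xi^\delta$ be $\alpha_\delta+M_\delta\Xi$ plus an independent centred normal process with this spectrum. Its law $P_\delta$ is ergodic, since $\Xi^\delta$ is a filter of $\Xi$ and an independent iid sequence.

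The sequence $S^\delta$ has the law of $\Xi^\delta$ plus independent normal noise with spectrum $\Omega_\delta$. Hence $D^\delta$ has exactly the law of the data under $(\gamma_\delta,P_\delta)$. Also $E|\Xi_t^\delta-\Xi_t|^2=O(T^{-1/4})$, so $(\gamma_\delta,P_\delta)\to(\gamma_0,P_0)$.

**(B) Derivatives along the path.** Let $F$ be a smooth function of $(D_1,\dots,D_T)$ with values in $[0,1]$ and bounded derivatives. We show that, uniformly in $F$,

$$T^{-1/2}\frac d{d\delta}EF(D^\delta)=E[F(D^\delta)\,h'\Delta_T]+o(1). \tag{A.8}$$

Let $\mathcal T$ be the linear part of (3.1) at $\gamma_\delta$. By (3.3) and (A.7),

$$\mathcal T\,\frac{dD^\delta}{d\delta}=(\pi^\delta+Kw,\,-\Lambda^*w).$$

Regard $F$ as a function of $(w,S^\delta)$. The chain rule gives

$$\frac d{d\delta}EF(D^\delta)=E\sum_{t\in\mathbb Z}\Big[\Upsilon_t^w\frac{\partial F}{\partial w_t}+(\Upsilon_t^S)'\frac{\partial F}{\partial S^\delta_t}\Big],$$

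where

$$(\Upsilon^w,\Upsilon^S)=\mathcal T\,1_{[1,T]}\,\mathcal T^{-1}(\pi^\delta+Kw,\,-\Lambda^*w).$$

Integrate by parts in $w$ and in $N$. The process $(M_\delta^*)^{-1}U$ has cross-spectrum $I$ with $M_\delta N$, and its mean given $(S,\zeta,w)$ is $\varphi^\delta=(M_\delta^*)^{-1}\varphi$. So the derivative equals

$$E\Big[F\sum_t\Big(w_t\Upsilon_t^w-\frac{\partial\Upsilon_t^w}{\partial w_t}+(\Upsilon_t^S)'\varphi_t^\delta-\operatorname{tr}\frac{\partial\Upsilon_t^S}{\partial S_t^{\delta\prime}}\Big)\Big].$$

Row $t$ of $\mathcal T1_{[1,T]}\mathcal T^{-1}-1_{[1,T]}$ has $\ell^1$ norm $O(\varrho^{|t|}+\varrho^{|T-t|})$. The fields are affine in $(w,S^\delta)$ with summable coefficients, and $w$, $S^\delta$ and $\varphi^\delta$ are bounded in $L^2$. Up to $O_{L^1}(1)$, the sum is therefore

$$\sum_{t=1}^T\big[w_t\pi_t^\delta+w_t(Kw)_t-K_0-(\Lambda^*w)_t'\varphi_t^\delta\big],$$

where $K_0$ is the coefficient of $K$ at lag zero.

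Shifting the summation index in a term with lag $l$ changes at most $2|l|$ summands, and the coefficients decay geometrically. So, again up to $O_{L^1}(1)$, this sum is $\sum_{t=1}^T\ell_t^\delta$, where

$$\ell_t^\delta=w_t(\pi^\delta-\Lambda\varphi^\delta)_t+\sum_jh'\bar\kappa_j(\gamma_\delta)\,q_{jt}.$$

The differences $\ell_t^\delta-h'\ell_t$ are orthogonal across $t$ and have second moment $O(T^{-1/4})$. Since $|F|\le1$, this proves (A.8).

**(C) A bound for all tests.** Let $\mathbb P_x$ be the law of the data at $\delta=x/\sqrt T$, and let $\mathsf p(x)$ be the mean of $F$ under $\mathbb P_x$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

By (3.6) and boundedness in $L^2$, the variable $h'\Delta_T$ can be coupled with $\mathcal N/\sigma$ so that their $L^1$ distance tends to zero. For $0\le F\le1$, the Neyman–Pearson argument gives $|E[F\mathcal N]|\le\phi(\Phi^{-1}(EF))$. Hence (A.8) yields

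$$|d\mathsf p/dx|\le\sigma^{-1}\phi(\Phi^{-1}(\mathsf p))+o(1).$$

If $\mathsf p$ is truncated to $[\eta,1-\eta]$, then $\Phi^{-1}(\mathsf p)$ is Lipschitz with constant $\sigma^{-1}+o(1)$. Let $T\to\infty$ and then $\eta\to0$. For fixed $r>0$ and $|x-x'|\le r$, we obtain

$$\Phi\big(\Phi^{-1}(\mathsf p(x'))-r/\sigma\big)-o(1)\le\mathsf p(x)\le\Phi\big(\Phi^{-1}(\mathsf p(x'))+r/\sigma\big)+o(1). \tag{A.9}$$

The remainder is uniform in $F$, $x$ and $x'$. By approximation in $L^1(\mathbb P_x+\mathbb P_{x'})$, (A.9) holds for every measurable $F$ with values in $[0,1]$.

**(D) From tests to risk.** Put $\hat x=\sqrt T\,\mathbf c'(\check\gamma-\gamma_0)$, so that $\hat x-x=\sqrt T\,\mathbf c'(\check\gamma-\gamma_\delta)$. Let $z(x)=\Phi^{-1}(\mathbb P_x(\hat x\le x))\in[-\infty,\infty]$. By (A.9),

$$\mathbb P_x(|\hat x-x|<r)\le\Phi\big(z(x+r)+r/\sigma\big)-\Phi\big(z(x-r)-r/\sigma\big)+o(1).$$

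Average over $|x|\le T^{1/8}$. Shifting the variable by $r$ in each of the two terms costs $O(rT^{-1/8})$. For every $z$,

$$\Phi(z+r/\sigma)-\Phi(z-r/\sigma)\le\Pr(\sigma|\mathcal N|<r).$$

So the average of $\mathbb P_x(|\hat x-x|\ge r)$ has lower limit at least $\Pr(\sigma|\mathcal N|\ge r)$.

Integrate with respect to $d\mathcal L(r)$ and apply Fatou's lemma. The average risk then has lower limit at least $E\mathcal L(\sigma|\mathcal N|)$. For each $T$, choose a point $x$ whose risk is at least the average. The corresponding pairs $(\gamma_\delta,P_\delta)$ form the required sequence. ∎
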